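\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate}

\newcommand{\om}{\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp iteration bounds for the difference--of--convex algorithm in sparse elliptic optimal control with a gradient penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal control of the Poisson equation in two or three dimensions, with a cost containing the Dirichlet energy of the control and the nonconvex term $\int|u|^q$, $0<q<1$. For Merino's DC algorithm with Huber parameter $\gamma$, we count the iterations needed to bring the first variation under domain deformations below a fixed small tolerance. We prove that this number has worst--case order exactly $\gamma^{1-q}$. The lower bound holds for every nonzero desired state, with a suitable initial guess and a small sparsity weight. It extends to every method that successively replaces a fixed regularization of the same accuracy (continuous, even and nondecreasing in $|u|$) by pointwise convex majorants. On the same instances, and at equal accuracy, the scheme of Ito and Kunisch needs more iterations by a factor of order at least $\gamma^{q/2}/\log\gamma$. Finally, for parameters $\gamma_k\uparrow\infty$, the DC iterates have a stationary accumulation point for all data if and only if $\sum_k\gamma_k^{q-1}=\infty$.
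\end{abstract}

\section{Introduction}

Penalizations of the form $\int|u|^q$ with $0<q<1$ are used in optimal control to obtain controls with small support. Ito and Kunisch \cite{IK} combined them with an $H^1$ term, which guarantees that solutions exist. They also proposed a reweighted quadratic scheme, depending on a smoothing parameter $\varepsilon$. Merino \cite{M} introduced a Huber--type regularization, depending on a parameter $\gamma$, which turns the cost into a difference of convex functions. The resulting DC algorithm (DCA) solves one $L^1$--penalized problem per step. In \cite[Example~2]{M} the two methods are compared on the problem with the $H^1$ term, at equal regularization error, and they perform similarly. The rate of convergence of DCA is left open there. As in \cite{M}, we refer to the scheme of \cite{IK} as PDA.

Several convergence results have appeared since. For a variant of PDA with any sequence $\varepsilon_k\downarrow0$, Antil and Wachsmuth \cite{AW} showed that weak accumulation points satisfy a relaxed optimality system. In finite dimensions, reweighted $\ell^1$ methods identify the support after finitely many steps and admit local rates \cite{WZW1,WZW2}. For general DC programs there are tight bounds in terms of curvature constants \cite{AKZ,GrT}, and inexact versions of DCA have been analyzed in Hilbert spaces \cite{KKM}. For the splitting of \cite{M}, the Lipschitz constant of the linearized gradient in $L^2$ is of order $\gamma^{2-q}$. For a discrete imaging problem with the same regularization, \cite{MRV} gives an $O(1/k)$ bound on the possible decrease of the convex model.

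These results do not say how long it takes to move the boundary of the support to a correct position. We answer this question for the problem of \cite[Example~2]{M}. We measure stationarity by the first variation of the \emph{unregularized} cost under deformations of the domain, as is customary for free boundary problems \cite{AP,W}. Let $\eta=\gamma^{-q}=\varepsilon^q$ be the accuracy of the regularization. For a fixed small tolerance we obtain the following orders for the number of iterations as $\eta\to0$.

\begin{center}
\begin{tabular}{lll}
Method & Lower bound & Upper bound\\ \hline\hline
DCA & $\eta^{1-1/q}$ & $\eta^{1-1/q}$\\
Any majorization scheme (Section \ref{s:schemes}) & $\eta^{1-1/q}$ & \\
PDA & $\eta^{1/2-1/q}/|\log\eta|$ & $\eta^{1/2-1/q}$\\
PDA with nonnegative iterates & $\eta^{1/2-1/q}/|\log\eta|$ & $\eta^{1/2-1/q}/|\log\eta|$\\ \hline
\end{tabular}
\end{center}

The upper bounds hold for all data, subject to the sign condition in the last row. The lower bounds hold for a particular initial guess of small support and for small sparsity weights. Thus DCA has the optimal order in our class of majorization schemes, and PDA does not. We also characterize the sequences $\gamma_k\uparrow\infty$ for which DCA has a stationary accumulation point for all data. Geometric sequences are not among them. Algebraic updates of smoothing parameters were used earlier for the convex $p$--Poisson problem in \cite{DFTW}.

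In Section \ref{s:reg} we describe the algorithms and state the results. The lower bounds are proved in Section \ref{s:low} and the upper bounds in Section \ref{s:up}. Section \ref{s:cont} treats increasing sequences of parameters, and Section \ref{s:comp} compares the two algorithms.

\subsection{Setting of the problem}

Let $\om\subset\R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Let $q\in(0,1)$, $\beta>0$ and $0\ne y_d\in L^2(\om)$. We write $\norm{\cdot}_p$ for the $L^p$ norm and $t_+=\max(t,0)$. The solution operator $S$ of $-\Delta y=u$, $y\in H_0^1(\om)$, is injective and self--adjoint in $L^2(\om)$. It maps $L^2(\om)$ boundedly into the continuous functions on $\bar\om$ vanishing on $\partial\om$, with norm denoted by $c_S$. We put
\[
F(u)=\tfrac12\norm{Su-y_d}_2^2+\tfrac12\norm{\nabla u}_2^2,\qquad \phi(u)=S(Su-y_d),
\]
and consider the problem
\begin{equation}\tag{$P$}\label{P}
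\min_{u\in H_0^1(\om)}\ J(u):=F(u)+\beta\int_\om|u|^q\,dx .
\end{equation}
It has a solution by the direct method. If $|t|^q$ is replaced by a function $\psi(t)$, we denote the cost by $J_\psi$. The \emph{data} are $\om,q,\beta,y_d$ and an initial guess $u_0\in H_0^1(\om)$. Constants $C$ may depend on the data, but never on the regularization or on the iteration. We shall use
\[
M=c_S\norm{y_d}_2,\qquad M_1=M\norm{S1}_\infty,\qquad \Lambda=M|\om| .
\]

For $V\in C_c^1(\om;\R^n)$ we define
\[
dJ_\psi(u;V)=\int_\om \nabla u\cdot DV\,\nabla u-\big(\tfrac12|\nabla u|^2+\beta\psi(u)\big)\dv V+\phi(u)\,\nabla u\cdot V\,dx .
\]
Let $\mathcal V$ be the set of these fields with $|V|\le1$ and $|DV|\le 1$ (operator norm). Our measure of stationarity is
\[
\sigma(u)=\sup_{V\in\mathcal V}|dJ(u;V)| ,
\]
which is continuous on $H_0^1(\om)$. For $V\in\mathcal V$ and $|t|\le\frac12$, the map $\Phi_t=\mathrm{id}-tV$ is a diffeomorphism of $\om$, and we set $u^t=u\circ\Phi_t^{-1}$.

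\begin{lemma}\label{l:exp}
Let $\psi$ be continuous with $|\psi(t)|\le1+|t|^q$, and let $F(u)\le F(0)$. Then
\[
|J_\psi(u^t)-J_\psi(u)-t\,dJ_\psi(u;V)|\le Ct^2\qquad\text{for }V\in\mathcal V,\ |t|\le\tfrac12 .
\]
In particular, $\sigma(u)^2\le C\,(J(u)-\min J)$.
\end{lemma}

\begin{proof}
After a change of variables, the gradient term and the penalty of $u^t$ add up to
\[
\int_\om\Big(\tfrac12|(I-tDV)^{-T}\nabla u|^2+\beta\psi(u)\Big)\det(I-tDV)\,dx,
\]
which we expand in $t$. With $\phi=\phi(u)$, the tracking term changes by $\int\phi\,(u^t-u)+\frac12\norm{S(u^t-u)}_2^2$. For $v\in H_0^1(\om)$ we have $\norm{v\circ\Phi_t-v\circ\Phi_s}_2\le C|t-s|\norm{\nabla v}_2$, so the second summand is $O(t^2)$. The first one equals
\[
\int_0^t\!\!\int_\om\nabla u(\Phi_sx)\cdot\big[V(x)\,\phi(\Phi_tx)\det D\Phi_t(x)\big]\,dx\,ds .
\]
The bracket differs from $(\phi V)(\Phi_sx)\det D\Phi_s(x)$ by $O(|t|)$ in $L^2$. Hence this summand is $t\int\phi\nabla u\cdot V+O(t^2)$, and the expansion follows. It gives $J(u)-\min J\ge t\sigma(u)-Ct^2$ for $0\le t\le\frac12$. We may assume $\sigma(u)\le C$, and we take $t=\sigma(u)/(2C)$.
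\end{proof}

We call $u$ \emph{stationary} if $\sigma(u)=0$ and
\begin{equation}\label{e:mult}
\int_\om\nabla u\cdot\nabla(\xi u)+\phi(u)\,\xi u+\beta q\,\xi|u|^q\,dx=0\qquad\text{for all }\xi\in C^1(\bar\om).
\end{equation}
The variations $u^t$ and $(1+t\xi)u$ show that every local solution of \eqref{P} is stationary. Condition \eqref{e:mult} corresponds to the necessary condition of \cite[Theorem~5.7 and Remark~5.6]{AW}. Its variations leave the support of $u$ unchanged, whereas those defining $\sigma$ move it.

\section{The regularized problems and the algorithms}\label{s:reg}

\subsection{Majorization schemes}\label{s:schemes}

All the methods that we consider have the form
\begin{equation}\label{e:step}
u_{k+1}=\operatorname*{argmin}_{u\in H_0^1(\om)}\ Q_k(u),\qquad Q_k(u)=F(u)+\beta\int_\om m_k(x,u(x))\,dx .
\end{equation}
A \emph{majorization scheme of accuracy $\eta>0$} is an iteration \eqref{e:step} for which there is a function $\psi$, independent of $k$, such that:
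\begin{enumerate}[(i)]
\item $\psi$ is continuous, even, nondecreasing on $[0,\infty)$, and $|\psi(t)-|t|^q|\le\eta$ on $\R$;
\item $m_k:\om\times\R\to\R$ is measurable in $x$ and convex in $t$, and $m_k(x,t)\ge\psi(t)$ with equality at $t=u_k(x)$.
\end{enumerate}
The majorants may depend on the data and on the past iterates in any way. Each step is uniquely solvable and does not increase $J_\psi$. The class contains the reweighted $L^1$ and $L^2$ methods with fixed smoothing. It also contains the DC algorithm for every splitting of $\psi$ into convex functions, with or without $L^2$ proximal terms.

\paragraph{The DC algorithm.} The regularization of \cite{M} is
\[
\psi_\gamma(t)=\begin{cases}\delta_\gamma|t|,&|t|\le1/\gamma,\\ \big(|t|-\frac{1-q}{\gamma}\big)^q,&|t|>1/\gamma,\end{cases}
\qquad\delta_\gamma=q^q\gamma^{1-q}.
\]
It is concave and $C^1$ on $[0,\infty)$, and $0\le|t|^q-\psi_\gamma(t)\le\gamma^{-q}$. The function $j_\gamma(t)=\delta_\gamma|t|-\psi_\gamma(t)$ is convex and $C^{1,1}$, and direct computation gives
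\begin{equation}\label{e:j}
tj_\gamma'(t)\ge0,\qquad j_\gamma'(0)=0,\qquad|j_\gamma'|\le\delta_\gamma,\qquad\int_\R j_\gamma''=2\delta_\gamma,\qquad|t|j_\gamma''(t)\le\delta_\gamma/q .
\end{equation}
Given $1\le\gamma_0\le\gamma_1\le\cdots$, write $\delta_k=\delta_{\gamma_k}$ and $j_k=j_{\gamma_k}$. Then DCA is \eqref{e:step} with
\[
m_k(x,t)=\delta_k|t|-j_k(u_k(x))-j_k'(u_k(x))\,(t-u_k(x)).
\]

\paragraph{The scheme of Ito and Kunisch.} Let $\Psi_\varepsilon(t)=\frac q2\varepsilon^{q-2}t^2+(1-\frac q2)\varepsilon^q$ for $|t|\le\varepsilon$, and $\Psi_\varepsilon(t)=|t|^q$ otherwise. This function is concave in $t^2$ and nondecreasing in $\varepsilon$, and $0\le\Psi_\varepsilon(t)-|t|^q\le\varepsilon^q$. Its derivative is $\omega_\varepsilon(t)t$, where $\omega_\varepsilon(t)=q\max(\varepsilon,|t|)^{q-2}$. Given $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$, PDA is \eqref{e:step} with
\[
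m_k(x,t)=\Psi_{\varepsilon_k}(u_k(x))+\tfrac12\omega_{\varepsilon_k}(u_k(x))\,(t^2-u_k(x)^2).
\]

With constant parameters, DCA and PDA are majorization schemes of accuracy $\gamma^{-q}$ and $\varepsilon^q$. For either method we write $J_k$ for the regularized cost used in step $k$, and
\[
d_k=J_k(u_k)-J_k(u_{k+1})\ge0 .
\]
We also set $h(\varepsilon)=\varepsilon^{1-q/2}\log(e/\varepsilon)$ for $0<\varepsilon\le1$. Notice that
\begin{equation}\label{e:h}
h(\varepsilon)\ge\varepsilon,\qquad h(\varepsilon/\lambda)\le\lambda^{-1/2}(1+\log\lambda)\,h(\varepsilon)\quad\text{for }\lambda\ge1 .
\end{equation}

\subsection{Statement of the results}

\begin{theorem}\label{t:low}
For all $\om$, $q$ and $y_d\ne0$ there exist $u_0\in H_0^1(\om)$ and $\beta_0>0$ with the following property. For each $\beta\in(0,\beta_0]$ there is $c>0$ such that
\[
\sigma(u_N)\ge c\qquad\text{and}\qquad J(u_N)\ge\min J+c
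\]
in each of these cases:
\begin{enumerate}[(a)]
\item $(u_k)$ is generated by DCA and $\sum_{k<N}\gamma_k^{q-1}\le c$;
\item $(u_k)$ is generated by PDA and $\sum_{k<N}h(\varepsilon_k)\le c$;
\item $(u_k)$ is generated by any majorization scheme of accuracy $\eta$ and $N\le c\,\eta^{1-1/q}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:up}
For all data there is $C$ such that DCA and PDA satisfy $\sum_kd_k\le C$ and the following estimates.
\begin{enumerate}[(a)]
\item For DCA and $k\ge0$:\quad $\sigma(u_{k+1})\le C(\gamma_k^{1-q}d_k)^{1/2}+C\gamma_k^{-q}$.
\item For PDA and $k\ge1$:\quad $\sigma(u_{k+1})\le C\varepsilon_k^{q/2-1}d_k+C\varepsilon_k^{q/2}$.
\item For PDA and $k\ge1$, if $u_k\ge0$:\quad $\sigma(u_k)\le Cd_k/h(\varepsilon_k)+C\varepsilon_k^{q/4}$.
\end{enumerate}
In particular, DCA with constant $\gamma$ satisfies
\[
\min_{1\le k\le N}\sigma(u_k)\le C\sqrt{\gamma^{1-q}/N}+C\gamma^{-q}.
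\]
\end{theorem}

\begin{theorem}\label{t:cont}
Fix $\om$ and $q$, and let $\gamma_k\uparrow\infty$.
\begin{enumerate}[(a)]
\item If $\sum_k\gamma_k^{q-1}=\infty$, then for all $\beta,y_d,u_0$ a subsequence of the DCA iterates converges strongly in $H_0^1(\om)$ to a stationary control.
\item If $\sum_k\gamma_k^{q-1}<\infty$, then there exist $\beta,y_d,u_0$ for which the DCA iterates satisfy $\inf_k\sigma(u_k)>0$ and have no stationary weak accumulation point. The same is true for PDA whenever $\sum_kh(\varepsilon_k)<\infty$.
\end{enumerate}
\end{theorem}

\subsection{Basic estimates}

Put $e_k=u_{k+1}-u_k$ and, for DCA,
\[
G_k=j_k(u_{k+1})-j_k(u_k)-j_k'(u_k)e_k\ge0,\qquad r_k=j_k'(u_{k+1})-j_k'(u_k).
\]

\begin{lemma}\label{l:energy}
Let $\eta_0=\gamma_0^{-q}$ for DCA and $\eta_0=\varepsilon_0^q$ for PDA. Then
\begin{equation}\label{e:energy}
J(u_N)+\sum_{k<N}d_k\le J(u_0)+\beta|\om|\eta_0/q .
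\end{equation}
Moreover, $d_k\ge\frac12\norm{\nabla e_k}_2^2+\beta\int G_k$ for DCA, and $d_k\ge\frac12\norm{\nabla e_k}_2^2+\frac\beta2\int\omega_{\varepsilon_k}(u_k)e_k^2$ for PDA.
\end{lemma}

\begin{proof}
We have $d_k=[Q_k(u_k)-Q_k(u_{k+1})]+[Q_k(u_{k+1})-J_k(u_{k+1})]$. The strong convexity of $Q_k$ bounds the first bracket from below by the stated quadratic terms. The second bracket is nonnegative, and for DCA it equals $\beta\int G_k$.

Let $L_k=J_k(u_k)+\beta|\om|\gamma_k^{-q}/q$ for DCA and $L_k=J_k(u_k)$ for PDA. Since $0\le\partial_\gamma\psi_\gamma\le\gamma^{-q-1}$ and $\Psi_\varepsilon$ is nondecreasing in $\varepsilon$, we have $L_{k+1}\le L_k-d_k$ and $J(u_k)\le L_k$ in both cases. This implies \eqref{e:energy}.
\end{proof}

For both methods, $u=u_{k+1}$ solves
\begin{equation}\label{e:pde}
-\Delta u+\phi(u)+\mu=0,\qquad\mu\in L^2(\om),\qquad\mu u\ge0 .
\end{equation}
For DCA, $\mu=\beta(\delta_k\zeta-j_k'(u_k))$ with $|\zeta|\le1$ and $\zeta u=|u|$. For PDA, $\mu=\beta\omega_{\varepsilon_k}(u_k)u$. The next lemma consists of classical truncation arguments, cf.\ \cite{BS} and \cite[Lemma~5.9]{AW}. We denote the total variation of a measure on $\R^n$ by $\norm{\cdot}_{\mathcal M}$.

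\begin{lemma}\label{l:apriori}
Let $u\in H_0^1(\om)$ satisfy \eqref{e:pde}, and extend it by zero to $\R^n$. Then:
\begin{enumerate}[(i)]
\item $F(u)\le F(0)$, $|\phi(u)|\le M$ and $|u|\le M\,S1\le M_1$;
\item $\int_{\{u\ne0\}}|\mu|\le\Lambda$, and $\int_\om\theta(|u|)|\nabla u|^2\le\Lambda\int_0^\infty\theta$ for all bounded, piecewise continuous $\theta\ge0$;
\item $\Delta(\pm u)_+\ge-M$, $\norm{\Delta u}_{\mathcal M}\le4\Lambda$, and $\norm{\Delta|u-s|}_{\mathcal M}\le8\Lambda$ for all $s\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Testing \eqref{e:pde} with $u$ gives $F'(u)u\le0$, so $F(u)\le F(0)$ by convexity. Hence $\norm{Su-y_d}_2\le\norm{y_d}_2$ and $|\phi(u)|\le M$. Testing with $(\pm u-M\,S1)_+$ completes (i).

Testing with $\sign(u)\int_0^{|u|}\theta$ gives
\[
\int_\om\theta(|u|)|\nabla u|^2+\int_\om|\mu|\int_0^{|u|}\theta\le\Lambda\int_0^\infty\theta .
\]
This is the second claim of (ii). The first one follows with $\theta=\nu^{-1}1_{[0,\nu]}$ and $\nu\downarrow0$.

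Let $s\ge0$, $z=(\pm u-s)_+$ and $0\le\xi\in C_c^\infty(\R^n)$. We test with $\pm\xi\min(z/\nu,1)$, drop the nonnegative terms and let $\nu\downarrow0$. This gives $\int\nabla z\cdot\nabla\xi\le M\int_\om\xi$. Thus $\Delta z+M1_\om$ is a nonnegative measure. Its mass is $\Lambda$, because $z$ has compact support. Therefore $\norm{\Delta z}_{\mathcal M}\le2\Lambda$. Now (iii) follows from $u=u_+-(-u)_+$ and $|u-s|=2(u-s)_+-u+s$, and by symmetry for $s<0$.
\end{proof}

In particular, the iterates $u_k$, $k\ge1$, of both methods have a bounded Laplacian in $\om$. They therefore belong to $H^2_{\rm loc}(\om)\cap C^1(\om)$.

\section{Lower bounds}\label{s:low}

We first show that a control which improves on $u=0$, and is concentrated on a small ball, cannot be almost stationary. We then bound the speed at which the algorithms can spread a control.

\subsection{A set without stationary controls}

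The function $b=Sy_d$ is continuous and not identically zero. We place the origin at a point of $\om$ where $b(0)\ne0$. We write $B_\rho$ for the ball of radius $\rho$ centered there, and we take
\begin{equation}\label{e:u0}
u_0(x)=\frac{b(0)}{2n}\,(\rho^2-|x|^2)_+ .
\end{equation}

\begin{lemma}\label{l:K}
There exist $\rho,\kappa,\beta_0>0$ such that, for $0<\beta\le\beta_0$, we have $J(u_0)\le J(0)-2\kappa$, and both $\sigma$ and $J-\min J$ have a positive infimum on the weakly closed set
\[
\mathcal K=\big\{u\in H_0^1(\om):\ \norm{u}_{L^2(\om\setminus B_{2\rho})}\le\rho^{n+3},\ \ J(u)\le J(0)-\kappa\big\}.
\]
\end{lemma}

\begin{proof}
We use a dilation, as in Pohozaev's identity. Fix $V(x)=\chi(|x|)x$ with compact support in $\om$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ near $0$ and $-1\le r\chi'(r)\le0$. Such a $\chi$ is obtained as a function of $\log r$. Then $\dv V=n\chi+r\chi'\le n$, and for $p\in\R^n$
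\[
p\cdot DVp+\tfrac12(n-\dv V)|p|^2\ge\big(\chi+\tfrac n2(1-\chi)+\tfrac12r\chi'\big)|p|^2\ge\tfrac12|p|^2 .
\]
Put $X=\norm{\nabla u}_2$ and $g=\dv(bV)-nb\in L^2(\om)$. Since $\phi(u)=S^2u-b$ and
\[
J(u)-J(0)=\tfrac12\norm{Su}_2^2-\int bu+\tfrac12X^2+\beta\int|u|^q,
\]
we obtain
\begin{equation}\label{e:poh}
dJ(u;V)+n\big(J(u)-J(0)\big)\ge\tfrac12X^2+\int S^2u\,\nabla u\cdot V+\int gu .
\end{equation}

In the following estimates $\rho$ is small, and $C$ depends neither on $\rho$ nor on $\beta$. Suppose that $\norm{u}_{L^2(\om\setminus B_{2\rho})}\le\rho^{n+3}$. A cutoff and Poincar\'e's inequality in $B_{4\rho}$ give $\norm{u}_2\le C(\rho X+\rho^{n+3})$. Near the origin $g=x\cdot\nabla b$, and $\nabla b\in L^6_{\rm loc}$ because $b\in H^2_{\rm loc}$. Hence $\norm{g}_{L^2(B_{2\rho})}\le C\rho^{1+n/3}$. The right--hand side of \eqref{e:poh} is therefore at least
\[
\tfrac12X^2-C(\rho X+\rho^{n+3})(X+\rho^{1+n/3})-C\rho^{n+3}\ge-C_0\rho^{n+3}.
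\]
Here we used Young's inequality and $4+2n/3\ge n+3$.

On the other hand, $\norm{\nabla u_0}_2^2=b(0)\int u_0=a\rho^{n+2}$ with a constant $a>0$, and $\norm{Su_0}_2^2=O(\rho^{n+4})$. By the continuity of $b$,
\[
3\kappa:=F(0)-F(u_0)=\big(\tfrac a2+o(1)\big)\rho^{n+2}\qquad\text{as }\rho\to0 .
\]
We fix $\rho$ so small that $\kappa\ge C_0\rho^{n+3}$, and we define $\beta_0$ by $\beta_0\int|u_0|^q=\kappa$. Then $J(u_0)\le J(0)-2\kappa$, and $dJ(u;V)\ge(n-1)\kappa$ on $\mathcal K$. A positive multiple of $V$ lies in $\mathcal V$, so $\inf_{\mathcal K}\sigma>0$. Lemma \ref{l:exp} gives the claim on $J-\min J$. Finally, $\mathcal K$ is weakly closed because $J$ is weakly lower semicontinuous.
\end{proof}

\subsection{Growth of the support}

For DCA the following estimate holds for every initial guess. It also limits the speed at which a wrong sign can be corrected.

\begin{proposition}\label{p:dca}
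For all data, the DCA iterates satisfy
\[
\big|\{x\in\om:\ u_N(x)\ne0,\ u_0(x)u_N(x)\le0\}\big|\le\frac\Lambda\beta\sum_{k<N}\frac1{\delta_k}.
\]
\end{proposition}

\begin{proof}
On $E_k=\{u_{k+1}\ne0,\ u_ku_{k+1}\le0\}$, the multiplier in \eqref{e:pde} satisfies $|\mu|\ge\beta\delta_k$, by \eqref{e:j}. Lemma \ref{l:apriori}(ii) gives $|E_k|\le\Lambda/(\beta\delta_k)$. A point $x$ of the set in the statement belongs to $E_k$, where $k<N$ is the last index with $u_k(x)u_N(x)\le0$.
\end{proof}

For a general majorant the multiplier need not have the sign of the control. We therefore work with the running maximum of the iterates.

\begin{proposition}\label{p:gen}
Let a majorization scheme of accuracy $\eta$ start from \eqref{e:u0}, and assume that $|\phi(u_k)|\le M$ for $k\le N$. Then, with $s=(3\eta)^{1/q}$,
\[
|u_N|\le M_1\qquad\text{and}\qquad\big|\{|u_N|\ge s\}\setminus B_\rho\big|\le\frac{2\Lambda}{\beta}\,\frac{Ns}{\eta}.
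\]
\end{proposition}

\begin{proof}
Define
\[
U_k=\max_{i\le k}|u_i|\in H_0^1(\om),\qquad\Xi(t)=\psi(\min(t,s)),\qquad f_k=\frac{\Xi(U_{k+1})-\Xi(U_k)}{2s}\ge0 .
\]
We have $-\Delta U_0\le|b(0)|\le M$. We claim that $-\Delta U_k\le M$, with $k<N$, implies
\begin{equation}\label{e:sub}
\int\nabla U_{k+1}\cdot\nabla\xi+\beta\int f_k\xi\le M\int\xi\qquad\text{for }0\le\xi\in H_0^1(\om)\cap L^\infty(\om).
\end{equation}
By induction, \eqref{e:sub} then holds for all $k<N$.

Write $u=u_{k+1}$ and $z=(|u|-U_k)_+$. At a point $x$ with $z(x)>0$, consider the convex function $g(t)=m_k(x,t\sign u(x))$. It majorizes $\psi$, and it touches $\psi$ at a point $a$ with $|a|\le U_k(x)$. For $t>U_k(x)$ its left derivative therefore satisfies
\[
g'(t-)\ge\frac{g(t)-g(a)}{t-a}\ge\frac{\psi(t)-\psi(U_k(x))}{2t}\ge0 .
\]
It follows that $g'(|u(x)|-)\ge f_k(x)$. Indeed, if $U_k(x)<s$ we take $t=\min(|u(x)|,s)$, and otherwise $f_k(x)=0$.

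Let $H=\min(z/\nu,1)$ with $\nu>0$, and let $v=\sign(u)\,\xi H\in H_0^1(\om)$. For small $\tau>0$ we have $\tau|v|\le z/2$, so the quotients $[m_k(x,u)-m_k(x,u-\tau v)]/\tau$ are nonnegative. Their limit as $\tau\downarrow0$ is at least $f_k\xi H$. From $Q_k(u-\tau v)\ge Q_k(u)$ and Fatou's lemma we get
\[
\int\nabla|u|\cdot\nabla(\xi H)+\beta\int f_k\xi H\le M\int\xi H .
\]
We add $\int\nabla U_k\cdot\nabla(\xi(1-H))\le M\int\xi(1-H)$ and drop the nonnegative term $\int\xi\,\nabla(|u|-U_k)\cdot\nabla H$. This yields
\[
\int\big(H\nabla|u|+(1-H)\nabla U_k\big)\cdot\nabla\xi+\beta\int f_k\xi H\le M\int\xi .
\]
Since $f_k=0$ where $z=0$, the limit $\nu\downarrow0$ is \eqref{e:sub}.

The maximum principle now gives $U_N\le M\,S1\le M_1$. Taking $\xi=\min(U_{k+1}/\nu,1)$ in \eqref{e:sub} and letting $\nu\downarrow0$, we find $\beta\int f_k\le\Lambda$. Summation gives
\[
\int_\om\Xi(U_N)-\Xi(U_0)\,dx\le2sN\Lambda/\beta .
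\]
The integrand is nonnegative. On $\{U_N\ge s\}\setminus B_\rho$ it equals $\psi(s)-\psi(0)\ge s^q-2\eta=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:low}]
We take $u_0$ and $\beta_0$ from Lemma \ref{l:K} and show that $u_N\in\mathcal K$ if $c$ is small enough. This is clear for $N=0$. For $N\ge1$, the hypotheses force $\gamma_0^{-1}$, $\varepsilon_0$ or $\eta$, respectively, to be small when $c$ is small. We use \eqref{e:energy} in cases (a) and (b), and $J(u_k)\le J(u_0)+2\beta|\om|\eta$ in case (c). In each case $J(u_k)\le J(0)-\kappa$ for all $k$, and hence $|\phi(u_k)|\le M$. It remains to show that $\norm{u_N}_{L^2(\om\setminus B_{2\rho})}$ is small when $c$ is small.

In case (a), Proposition \ref{p:dca} and $|u_N|\le M_1$ give $\int_{\om\setminus B_\rho}u_N^2\le Cc$. In case (c), Proposition \ref{p:gen} gives $\int_{\om\setminus B_\rho}u_N^2\le|\om|(3\eta)^{2/q}+Cc$.

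In case (b) we use a barrier. Let $\tau_k=\max_{i\le k}2^{i-k}\varepsilon_i$, so that $\varepsilon_k\le\tau_k\le\varepsilon_0$ and $\tau_{k+1}\ge\tau_k/2$. Define
\[
\ell_k=(\beta q)^{-1/2}\tau_k^{1-q/2},\qquad R_0=\rho,\qquad R_{k+1}=R_k+\ell_k\log(e/\tau_k).
\]
By \eqref{e:h}, for small $c$,
\[
R_N-\rho\le C\sum_{i\le k<N}h(2^{i-k}\varepsilon_i)\le C\sum_{i<N}h(\varepsilon_i)\le\rho .
\]
We show by induction that $|u_k|\le\tau_k$ outside $B_{R_k}$ for $k\le N$. This holds for $k=0$. If it holds for some $k<N$, then $a=\beta\omega_{\varepsilon_k}(u_k)\ge0$ is at least $\ell_k^{-2}$ outside $B_{R_k}$. The positive function
\[
U(x)=M\ell_k^2+\frac M{2n}(R_k^2-|x|^2)_++\frac{MR_k\ell_k}{n}\,e^{-(|x|-R_k)_+/\ell_k}
\]
is $C^{1,1}$. It satisfies $-\Delta U=M$ in $B_{R_k}$, and $-\Delta U+\ell_k^{-2}U\ge M$ outside. Since $-\Delta u_{k+1}+au_{k+1}=-\phi(u_{k+1})$, the comparison principle gives $|u_{k+1}|\le U$. For $|x|\ge R_{k+1}$ and small $\varepsilon_0$ we have
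\[
U(x)\le M\ell_k^2+M\rho\,\ell_k\tau_k\le\tau_k/2\le\tau_{k+1},
\]
which completes the induction. Thus $|u_N|\le\varepsilon_0\le c$ outside $B_{2\rho}$.
\end{proof}

\section{Upper bounds}\label{s:up}

The bound $\sum_kd_k\le C$ in Theorem \ref{t:up} follows from \eqref{e:energy}. For $u\in H_0^1(\om)\cap H^2_{\rm loc}(\om)$ and $\psi=\psi_\gamma$ or $\psi=\Psi_\varepsilon$, integration by parts gives
\begin{equation}\label{e:parts}
dJ_\psi(u;V)=\int_{\{u\ne0\}}\big(-\Delta u+\phi(u)+\beta\psi'(u)\big)\,\nabla u\cdot V\,dx .
\end{equation}
Moreover, for $V\in\mathcal V$,
\begin{equation}\label{e:err}
|dJ(u;V)-dJ_\psi(u;V)|\le n\beta|\om|\,\sup_t\big|\psi(t)-|t|^q\big| .
\end{equation}

\subsection{The DC algorithm}

Our aim is to estimate the residual through $\int j_\gamma''$, which is of order $\gamma^{1-q}$, instead of $\sup j_\gamma''$, which is of order $\gamma^{2-q}$. The tool is an integral form of Glaeser's inequality $|v'|^2\le2v\sup|v''|$ for $v\ge0$ \cite{G}. See \cite{MS} for related pointwise estimates.

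\begin{lemma}\label{l:glaeser}
Let $v\in H^1_{\rm loc}(\R^n)$ be nonnegative and constant outside a compact set, and let $\Delta v$ be a finite measure. Then, for every bounded measurable set $A$,
\[
\Big(\int_A|\nabla v|\Big)^2\le20\,\norm{\Delta v}_{\mathcal M}\int_Av .
\]
\end{lemma}

\begin{proof}
Let $g_r$ be the Green function of $B_r$ with pole at the origin, extended by zero. Then $\norm{g_r}_1=r^2/(2n)$ and $\norm{\nabla g_r}_1=r$. The mean of $v$ over spheres of radius $r$ equals $v+g_r*\Delta v$.

Let $\Gamma_t$ be the probability density proportional to $e^{-|x|/t}$, and put $v_t=\Gamma_t*v$. This is an average of spherical means, whose radius has first moment $nt$ and second moment $n(n+1)t^2$. Hence, regardless of the sign of $v$,
\begin{equation}\label{e:smooth}
\norm{v_t-v}_{L^1(\R^n)}\le\tfrac{n+1}2t^2\norm{\Delta v}_{\mathcal M},\qquad
\norm{\nabla(v_t-v)}_{L^1(\R^n)}\le nt\norm{\Delta v}_{\mathcal M}.
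\end{equation}
Since $|\nabla\Gamma_t|=\Gamma_t/t$ and $v\ge0$, we have $|\nabla v_t|\le v_t/t$. Therefore
\[
|\nabla v|\le v/t+|v_t-v|/t+|\nabla(v_t-v)| .
\]
As $n\le3$, this gives $\int_A|\nabla v|\le t^{-1}\int_Av+5t\norm{\Delta v}_{\mathcal M}$. It remains to optimize over $t>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}(a)]
Write $u=u_{k+1}$. For $s\in\R$, let $A_s$ be the set of $x\in\om$ such that $s$ lies between $u_k(x)$ and $u(x)$. Taylor's formula gives
\begin{equation}\label{e:layer}
|r_k|=\int_\R1_{A_s}\,j_k''(s)\,ds,\qquad G_k=\int_\R1_{A_s}\,|u-s|\,j_k''(s)\,ds .
\end{equation}
By Lemma \ref{l:apriori}(iii), we may apply Lemma \ref{l:glaeser} to $v=|u-s|$ and $A=A_s$. With the Cauchy--Schwarz inequality and \eqref{e:j} we obtain
\begin{equation}\label{e:key}
\int_\om|r_k||\nabla u|\le\int_\R j_k''(s)\Big(160\Lambda\int_{A_s}|u-s|\Big)^{1/2}ds\le\Big(320\Lambda\,\delta_k\int_\om G_k\Big)^{1/2}.
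\end{equation}
On $\{u\ne0\}$, equation \eqref{e:pde} reads
\begin{equation}\label{e:res}
-\Delta u+\phi(u)+\beta\psi_{\gamma_k}'(u)=-\beta r_k .
\end{equation}
Now \eqref{e:parts}, \eqref{e:err}, \eqref{e:key} and Lemma \ref{l:energy} yield
\begin{equation}\label{e:apost}
\sigma(u_{k+1})\le\big(320\Lambda\beta\,\delta_kd_k\big)^{1/2}+n\beta|\om|\gamma_k^{-q}.
\end{equation}
The last assertion of the theorem follows from $\min_{k<N}d_k\le C/N$.
\end{proof}

\begin{remark}
Estimate \eqref{e:apost} justifies stopping when $\delta_kd_k$ is small. The factor $\delta_k$ cannot be replaced by one of lower order. Indeed, for constant large $\gamma$ and the data of Theorem \ref{t:low}, one of the first $c\gamma^{1-q}$ steps has $d_k\le C/\delta_\gamma$, while $\sigma(u_{k+1})\ge c$.
\end{remark}

\begin{remark}
For constant $\gamma$, put $H_\gamma=j_\gamma'/\delta_\gamma$, which tends to the sign function as $\gamma\to\infty$. Then \eqref{e:res} is an implicit Euler step of length $1/(\beta\delta_\gamma)$ for
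\[
\partial_tH_\gamma(u)=\Delta u-\phi(u)-\beta\psi_\gamma'(u).
\]
This is an equation of Hele--Shaw type, cf.\ \cite{EJ}, which explains the time scale $\delta_\gamma$. We do not use or claim a limit theorem. Continuous--time models of DCA in finite dimensions are studied in \cite{N}.
\end{remark}

\subsection{The scheme of Ito and Kunisch}

We fix $k\ge1$ and write $\varepsilon=\varepsilon_k$, $\omega=\omega_\varepsilon$ and $\Psi=\Psi_\varepsilon$. By Lemma \ref{l:apriori}(ii),
\begin{equation}\label{e:weight}
\int_\om\omega(u_i)|\nabla u_i|^2\le C\varepsilon^{q-1}\qquad\text{for all }i\ge1 .
\end{equation}
We also need the inequality
\begin{equation}\label{e:omega}
|\omega(t)-\omega(s)|\,|t|\le2\big(\omega(s)\max(\omega(s),\omega(t))\big)^{1/2}|t-s|,\qquad s,t\in\R .
\end{equation}
To check it, put $\bar s=\max(\varepsilon,|s|)$ and $\bar t=\max(\varepsilon,|t|)$, and recall that $1-z^{2-q}\le2(1-z)$ on $[0,1]$. If $\bar t\ge\bar s$, the left--hand side is at most $2\omega(s)(\bar t-\bar s)$. If $\bar t<\bar s$, it is at most $2\omega(t)(\bar t/\bar s)(\bar s-\bar t)$, and $\omega(t)^{1/2}\,\bar t/\bar s\le\omega(s)^{1/2}$. In both cases $|\bar t-\bar s|\le|t-s|$.

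\begin{proof}[Proof of Theorem \ref{t:up}(b)]
Let $u=u_{k+1}$. By \eqref{e:weight}, Lemma \ref{l:energy} and $\omega\le\varepsilon^{q-2}$,
\[
\int\big(\omega(u_k)+\omega(u)\big)|\nabla u|^2\le C\varepsilon^{q-1}+2\varepsilon^{q-2}\norm{\nabla e_k}_2^2\le C(\varepsilon^{q-1}+\varepsilon^{q-2}d_k).
\]
By \eqref{e:pde} and \eqref{e:parts}, $dJ_\Psi(u;V)=\beta\int(\omega(u)-\omega(u_k))\,u\,\nabla u\cdot V$. We apply \eqref{e:omega}, the Cauchy--Schwarz inequality and the bound $\int\omega(u_k)e_k^2\le2d_k/\beta$. For $V\in\mathcal V$ this gives
\[
|dJ_\Psi(u;V)|\le Cd_k^{1/2}\big(\varepsilon^{q-1}+\varepsilon^{q-2}d_k\big)^{1/2}\le C\big(\varepsilon^{q/2-1}d_k+\varepsilon^{q/2}\big).
\]
We conclude with \eqref{e:err}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:up}(c)]
Now let $u=u_k\ge0$, $\ell=\varepsilon^{1-q/2}$ and $W=u+\varepsilon$. Since $\varepsilon_{k-1}\ge\varepsilon$ and $\ell^2\le\varepsilon$, equation \eqref{e:pde} gives $|\Delta W|\le(\beta+M)\ell^{-2}W$. Harnack's inequality and the interior gradient estimate \cite[Chapter~8]{GT}, applied on balls of radius at most $\ell$, imply
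\[
|\nabla W(x)|\le\frac{C\,W(x)}{\min(\ell,\dist(x,\partial\om))}.
\]
Let $V\in\mathcal V$ and $0\le s\le t\le\frac12$. We have $|V(x)|\le\min(1,\dist(x,\partial\om))$, and hence $\dist(\Phi_sx,\partial\om)\ge\frac12\dist(x,\partial\om)$. It follows that $|\partial_s\log W(\Phi_sx)|\le C/\ell$. Since $W/2\le\max(\varepsilon,u)\le W$, the values $\omega(u(\Phi_sx))$, $0\le s\le t$, differ by a factor of at most $4e^{C_1t/\ell}$.

For $a,a'\ge0$, inequality \eqref{e:omega} bounds the gap of the quadratic majorant:
\[
\Psi(a)+\tfrac12\omega(a)(a'^2-a^2)-\Psi(a')=\int_a^{a'}(\omega(a)-\omega(s))s\,ds\le\max(\omega(a),\omega(a'))(a'-a)^2 .
\]
We use this with $a=u(\Phi_tx)$ and $a'=u^t(\Phi_tx)=u(x)$, for which $(a'-a)^2\le t\int_0^t|\nabla u(\Phi_sx)|^2ds$. By \eqref{e:weight},
\[
Q_k(u^t)-J_\Psi(u^t)\le Ce^{C_1t/\ell}\,t\int_0^t\!\!\int_\om\big(\omega(u)|\nabla u|^2\big)(\Phi_sx)\,dx\,ds\le Ce^{C_1t/\ell}\,t^2\varepsilon^{q-1}.
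\]
Next, $J_\Psi(u_{k+1})\le Q_k(u_{k+1})\le Q_k(u^t)$. Applying Lemma \ref{l:exp} to $\pm V$, we obtain
\[
t\,|dJ_\Psi(u;V)|\le d_k+Ce^{C_1t/\ell}\,t^2\varepsilon^{q-1}.
\]
We choose $t=c_1h(\varepsilon)$, where $c_1>0$ satisfies $c_1C_1\le q/8$ and $c_1\sup h\le\frac12$. Then $e^{C_1t/\ell}\le(e/\varepsilon)^{q/8}$, so
\[
|dJ_\Psi(u;V)|\le Cd_k/h(\varepsilon)+C\varepsilon^{3q/8}\log(e/\varepsilon).
\]
Together with \eqref{e:err}, this proves the claim.
\end{proof}

\section{Continuation in the regularization parameter}\label{s:cont}

The first variation is quadratic in $\nabla u$, so weak convergence does not suffice to pass to the limit in it. We show that the steps with a small decrease have better integrability.

We use the estimate of Caffarelli, Jerison and Kenig \cite[Theorem~1.3]{CJK} in the following form, see also \cite[Chapter~2]{PSU}. If $v_1,v_2\ge0$ are continuous in $B_2$, $v_1v_2=0$ and $\Delta v_i\ge-1$, then
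\begin{equation}\label{e:cjk}
\frac1{r^4}\prod_{i=1}^2\int_{B_r}\frac{|\nabla v_i|^2}{|x|^{n-2}}\,dx\le C_n\Big(1+\int_{B_2}v_1^2+v_2^2\,dx\Big)^2\qquad\text{for }0<r\le1 .
\end{equation}

\begin{proposition}\label{p:L3}
For every compact $K\subset\om$ there is $C_K$, depending only on $K$ and the data, such that every DCA step with $\delta_kd_k\le1$ satisfies $\int_K|\nabla u_{k+1}|^3\le C_K$.
\end{proposition}

\begin{proof}
Write $u=u_{k+1}$ and $\psi=\psi_{\gamma_k}$, and fix $0\le\xi\in C_c^\infty(\om)$ with $\xi=1$ on $K$. In this proof the constants may depend on $\xi$.

\emph{Step 1: the gradient on the zero set.} Let $x_0\in\supp\xi$ with $u(x_0)=0$. By Lemma \ref{l:apriori}, we may apply \eqref{e:cjk} to $(\pm u)_+$, after centering at $x_0$ and a fixed rescaling. The right--hand side is then bounded by a constant. Since $u\in C^1(\om)$, the left--hand side tends to a fixed positive multiple of $|\nabla u(x_0)|^4$ as $r\to0$. Hence there is a constant $L\ge1$ such that $|\nabla u|\le L$ on $\{u=0\}\cap\supp\xi$.

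\emph{Step 2: the Laplacian where the gradient is large.} Let $Z=\{u\ne0,\ |\nabla u|>1\}$. We claim that
\begin{equation}\label{e:Z}
\int_Z|\Delta u||\nabla u|+|u|(\Delta u)^2\,dx\le C .
\end{equation}
By \eqref{e:res}, $|\Delta u|\le M+\beta\psi'(|u|)+\beta|r_k|$ on $Z$. The constant $M$ contributes a bounded amount. Since $t\psi'(t)\le\psi(t)\le t^q$ for $t>0$, on $Z$ we have
\[
\psi'(|u|)|\nabla u|+|u|\,\psi'(|u|)^2\le(1+M_1^q)\,\psi'(|u|)|\nabla u|^2 .
\]
The integral of the right--hand side is bounded, by Lemma \ref{l:apriori}(ii) with $\theta=\psi'1_{[0,M_1]}$. The integral of $|r_k||\nabla u|$ is bounded by \eqref{e:key}, because $\delta_k\int G_k\le1/\beta$.

It remains to bound $\int|u|r_k^2$. At a point where $u\ne0$, let $a=q|r_k|/(8\delta_k)\le\frac14$. By \eqref{e:j}, the integral of $j_k''$ over $\{s:|s-u|\le a|u|\}$ is at most $4\delta_ka/q=|r_k|/2$. Hence \eqref{e:layer} gives
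\[
G_k\ge\frac{a|u||r_k|}2=\frac{q|u|r_k^2}{16\delta_k}.
\]
Thus $\int|u|r_k^2\le16/(q\beta)$, and \eqref{e:Z} is proved.

\emph{Step 3: a weighted Bochner inequality.} By mollifying $(|p|-3L)_+$ we obtain a smooth convex function $\Theta\ge0$ on $\R^n$ with bounded first and second derivatives, such that $\Theta(p)=0$ for $|p|\le2L$ and $|p|-3L\le\Theta(p)\le|p|$. Let $w\ge0$ be Lipschitz with compact support in $\om$, and put $A=D^2\Theta(\nabla u)\ge0$. For smooth $u$,
\[
\Delta[\Theta(\nabla u)]=\tr\big(A(D^2u)^2\big)+D\Theta(\nabla u)\cdot\nabla\Delta u .
\]
We multiply by $w$, integrate by parts, and use
\[
\tr\big(A(D^2u)^2\big)-\Delta u\,\tr(AD^2u)+\tfrac14(\Delta u)^2\tr A=\tr\big(A(D^2u-\tfrac12\Delta u\,I)^2\big)\ge0 .
\]
The result is
\begin{equation}\label{e:boch}
-\int\nabla w\cdot\nabla[\Theta(\nabla u)]\ge-\frac14\int w(\Delta u)^2\tr A-\int\Delta u\,\nabla w\cdot D\Theta(\nabla u).
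\end{equation}
By mollification, \eqref{e:boch} holds for $u\in H^2_{\rm loc}(\om)\cap C^1(\om)$.

We take $w=\xi|u|(2M_1-|u|)$. By Step 1, $\Theta(\nabla u)$ vanishes near $\{u=0\}\cap\supp\xi$, and away from this set $w$ is locally in $H^2$. Thus the left--hand side of \eqref{e:boch} equals $\int_Z\Theta(\nabla u)\Delta w$. On $Z$ we have
\[
w\le C|u|,\qquad|\nabla w|\le C|\nabla u|,\qquad\Delta w\le-2\xi|\nabla u|^2+C\big(|\nabla u|+|\Delta u|\big).
\]
Consequently, by \eqref{e:Z},
\[
2\int\xi|\nabla u|^2\,\Theta(\nabla u)\le C\int_Z|\nabla u|^2+|\Delta u||\nabla u|+|u|(\Delta u)^2\,dx\le C .
\]
The proposition follows from $|p|^3\le|p|^2\Theta(p)+3L|p|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cont}]
(a) Since $\sum d_k<\infty$ and $\sum1/\delta_k=\infty$, there is a subsequence along which $\delta_kd_k\to0$ and $u_{k+1}\rightharpoonup\bar u$ in $H_0^1(\om)$. All limits below are taken along it.

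The function $v=u_{k+1}-\bar u$ satisfies $\norm{\Delta v}_{\mathcal M}\le8\Lambda$. By \eqref{e:smooth}, $\norm{\nabla v}_1\le\norm{v}_1/t+8n\Lambda t$ for all $t>0$. Hence $\nabla u_{k+1}\to\nabla\bar u$ in $L^1(\om)$. By Proposition \ref{p:L3}, the convergence also holds in $L^2(K)$ for every compact $K\subset\om$. For $\tau>0$ the set $K=\{M\,S1\ge\tau\}$ is compact in $\om$, and $|u_{k+1}|<\tau$ outside it. Lemma \ref{l:apriori}(ii) gives $\int_{\om\setminus K}|\nabla u_{k+1}|^2\le\Lambda\tau$. Therefore $u_{k+1}\to\bar u$ strongly in $H_0^1(\om)$, and \eqref{e:apost} implies $\sigma(\bar u)=0$.

To prove \eqref{e:mult}, we test \eqref{e:pde} with $\xi u_{k+1}$. It suffices to show that $\mu u_{k+1}\to\beta q|\bar u|^q$ in $L^1(\om)$. With $\psi=\psi_{\gamma_k}$, we have the identity
\[
\beta^{-1}\mu u_{k+1}=\delta_k|u_{k+1}|-j_k'(u_k)u_{k+1}=G_k+\psi(u_{k+1})-\psi(u_k)+|u_k|\psi'(|u_k|).
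\]
By Lemma \ref{l:energy}, $G_k\to0$ in $L^1(\om)$ and $u_k\to\bar u$ in $H_0^1(\om)$. Moreover, $|t\psi'(t)-q\psi(t)|\le\gamma_k^{-q}$ and $|\psi(t)-t^q|\le\gamma_k^{-q}$ for $t\ge0$. This gives the required convergence.

(b) Let $(\beta,y_d,u_0)$ and $c$ be as in Theorem \ref{t:low}. Choose $\lambda\ge1$ with $\sum_k(\lambda\gamma_k)^{q-1}\le c$. By the proof of that theorem, all DCA iterates $u_k$ for the parameters $\lambda\gamma_k$ lie in $\mathcal K$. So do their weak accumulation points.

Since $\psi_\gamma(\lambda t)=\lambda^q\psi_{\lambda\gamma}(t)$, the functions $\lambda u_k$ are the DCA iterates for the parameters $\gamma_k$ and the data $(\lambda^{2-q}\beta,\lambda y_d,\lambda u_0)$. This scaling multiplies $\sigma$ by $\lambda^2$, so Lemma \ref{l:K} gives the claim. For PDA we argue in the same way with the parameters $\varepsilon_k/\lambda$, using \eqref{e:h} and $\Psi_\varepsilon(\lambda t)=\lambda^q\Psi_{\varepsilon/\lambda}(t)$.
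\end{proof}

\section{Comparison of the two algorithms}\label{s:comp}

For constant parameters and a tolerance $\vartheta>0$, let $N_{\rm DCA}$ and $N_{\rm PDA}$ denote the first index $k$ with $\sigma(u_k)\le\vartheta$.

\begin{corollary}
Take the data and the constant $c$ of Theorem \ref{t:low}, and fix $0<\vartheta<c$. There is $C_\vartheta$ such that, for large $\gamma$ and small $\varepsilon$,
\[
c\,\gamma^{1-q}\le N_{\rm DCA}\le C_\vartheta\,\gamma^{1-q},\qquad
\frac{c\,\varepsilon^{q/2-1}}{\log(e/\varepsilon)}\le N_{\rm PDA}\le C_\vartheta\,\varepsilon^{q/2-1}.
\]
If $\om\subset(0,1)^n$ and $y_d\equiv1$, then also $N_{\rm PDA}\le C_\vartheta\,\varepsilon^{q/2-1}/\log(e/\varepsilon)$.
\end{corollary}

\begin{proof}
The displayed bounds follow from Theorem \ref{t:low} and from Theorem \ref{t:up}(a) and (b), since $\sum d_k\le C$. The last claim follows from Theorem \ref{t:up}(c) once we know that $u_k\ge0$ for $k\ge1$.

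In that setting $S1\le x_1(1-x_1)/2\le1/8$. The maximum principle gives
\[
\norm{Su_k}_\infty\le\tfrac18\norm{u_k}_\infty\le\tfrac1{64}\norm{\phi(u_k)}_\infty\le\tfrac1{512}\big(1+\norm{Su_k}_\infty\big).
\]
Hence $Su_k\le1$ and $\phi(u_k)\le0$. The linear equation \eqref{e:pde} then yields $u_k\ge0$.
\end{proof}

The comparison in \cite[Example~2]{M} uses the unit square, $q=1/2$ and equal regularization errors $\eta$. In that setting, with $y_d\equiv1$ and with $u_0$ and $\beta$ as in Theorem \ref{t:low}, the exact orders are $\eta^{-1}$ for DCA and $\eta^{-3/2}/|\log\eta|$ for PDA. These are counts of outer iterations: a DCA step is a nonsmooth convex problem, while a PDA step is a linear system.

\section{Conclusions}

For the gradient--penalized problem \eqref{P}, the dependence of the iteration count on the regularization is governed by the speed at which the support of the control can grow. For DCA the worst--case order is exactly $\gamma^{1-q}$. No majorization scheme of the same accuracy, in the sense of Section \ref{s:schemes}, improves this order. The same scale decides which continuation rules are safe: $\gamma_k=(k+1)^a$, $a>0$, yields a stationary accumulation point for all data precisely when $a\le1/(1-q)$.

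Our bounds concern the undiscretized problem, and we do not claim that their dependence on the tolerance is optimal. For PDA with sign--changing iterates, a logarithmic gap remains between the two bounds. Methods with extrapolation, line searches or nonlocal majorants are outside the scope of Theorem \ref{t:low}, and so is the problem with an $L^2$ term in place of the gradient penalty.

\end{document}
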